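\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\m}{\mathfrak{m}}

\begin{document}

\title{Stochastic Gradient Hamiltonian Monte Carlo Learns Multi-Index Models in Polynomial Time: an Exponential Separation from Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The general guarantees for Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) in non-convex learning are exponential in the dimension, as are those for its momentum-free counterpart SGLD. We show that the two algorithms differ exponentially. Suppose that the data are Gaussian outside a hidden subspace of fixed dimension, and that the model, for instance a neural network of fixed size, reads its $d$-dimensional input through finitely many linear forms. Then SGHMC, with a learning rate that switches at random between two values, finds an $\varepsilon$-global minimizer of the population risk using $(d/\varepsilon)^C$ samples and iterations, where $C$ depends on the model. No condition is placed on local minima or saddle points, and no genericity is assumed. The same class contains a regression problem on which SGLD needs exponentially many iterations, even with exact gradients, under every adaptive schedule of temperatures and stable step sizes. On that problem SGHMC also succeeds with constant parameters.
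\end{abstract}

\section{Introduction}

Let $Z$ be a random data point with unknown law, and let $f(x,Z)$ be the loss incurred by a parameter $x$. The task is to approach
\begin{equation}\label{eq_prob}
F^*:=\min_x F(x),\qquad F(x):=E[f(x,Z)],
\end{equation}
given independent copies $\mathbf Z=(Z_1,\dots,Z_n)$ of $Z$. The population risk $F$ need not be convex. We write $F_{\mathbf Z}(x)=\frac1n\sum_i f(x,Z_i)$ for the empirical risk and $g(x,U_k)$ for the gradient estimate computed from the $k$th minibatch $U_k$.

Stochastic Gradient Langevin Dynamics (SGLD) is the recursion
\begin{equation}\label{sgld}
X_{k+1}=X_k-\theta_k\,g(X_k,U_k)+\sigma_k\xi_{k+1},
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors, $\theta_k$ is the step size and $\sigma_k^2/(2\theta_k)$ is the temperature. Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) \cite{CFG} adds a velocity:
\begin{equation}\label{sghmc}
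\begin{aligned}
V_{k+1}&=V_k-\lambda\big[\gamma V_k+\alpha_k\,g(X_k,U_k)\big]+\sqrt{2\gamma\beta^{-1}\lambda}\,\xi_{k+1},\\
X_{k+1}&=X_k+\lambda V_k .
\end{aligned}
\end{equation}
Here $\lambda$ is the time step, $\gamma$ the friction and $\beta$ the inverse temperature. In the language of momentum methods, $1-\lambda\gamma$ is the momentum coefficient and $\alpha_k\lambda^2$ is the learning rate.

Chau and R\'asonyi \cite{CR} study (\ref{sghmc}) with $\alpha_k\equiv1$. Following the analysis of SGLD in \cite{RRT}, they compare the iterates with a Gibbs measure. Their bound is uniform in time, but it involves a rate that is exponentially small in $\beta$ and in the dimension. The bounds for SGLD have the same form. These results therefore leave open whether momentum changes which non-convex learning problems can be solved in polynomial time.

We show that it does, for multi-index models, a standard setting in high-dimensional learning theory. Our algorithm is (\ref{sghmc}) with $\alpha_k\in\{1,2\}$ chosen by a simple random rule. The analysis does not pass through the Gibbs measure. Isotropic noise strong enough to cross a barrier also excites all the irrelevant directions, and the resulting entropy can defeat SGLD at every temperature. With momentum, a fluctuating learning rate supplies energy while conserving angular momentum, and this conservation law keeps the entropy fixed.

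Section \ref{sec_main} states the assumptions and results. Section \ref{sec_related} compares them with earlier work. The proofs occupy Section \ref{sec_proof}, and auxiliary facts are collected in Section \ref{sec_tech}.

\emph{Notation and conventions.} Vectors and matrices carry the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Balls are centred at the origin. The law of $X$ is $\mathcal L(X)$, and KL denotes relative entropy. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the dimension $d$ or, unless we say so, on the accuracy $\varepsilon$ and the parameters $\lambda,\gamma,\beta$.

\section{Assumptions and main results}\label{sec_main}

Fix integers $p,r\ge1$ and $q\ge0$, and put $d_0=r+2p$. For $d\ge d_0$ the parameter is
$$x=(W,w)\in\X_d:=\R^{d\times p}\times\R^q .$$
For a neural network, $W$ is the first layer and $w$ collects all other weights. The hidden subspace is spanned by the orthonormal columns of a matrix $\Theta\in\R^{d\times r}$, which the algorithm does not know. We set $W_\perp=(I-\Theta\Theta^\top)W$.

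\begin{assumption}[Hidden subspace]\label{as_sym}
There is a function $\Phi$, not depending on $d$ or $\Theta$, such that
$$F(x)=\Phi(\Theta^\top W,\,W^\top W,\,w).$$
\end{assumption}

We denote by $F_0$ the risk for $d=d_0$, with $\Theta$ consisting of the first $r$ coordinate vectors.

\begin{assumption}\label{as_smooth}
The risk $F$ is differentiable, $\nabla F_0$ is locally Lipschitz, and $F_0(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}

Fix $R_0\ge\sqrt{1+2p+q}$ such that $F_0$ has a global minimizer of norm at most $R_0$.

\begin{assumption}\label{as_an}
$F_0$ is real analytic on $\mathcal O:=\{x\in\X_{d_0}:\|x\|<4R_0,\ \operatorname{rank}W_\perp=p\}$.
\end{assumption}

For Gaussian data, analyticity in $W$ holds automatically, see Lemma \ref{lem_an}.

We now specify the algorithm. The entries of $W_0$ are $N(0,1/d)$, the vector $w_0$ is uniform on $[-1,1]^q$, and $V_0\sim N(0,\beta^{-1}I)$. The factor $\alpha_k$ is constant on consecutive blocks of $m=\lceil1/(\beta\lambda)\rceil$ iterations. With $R=5R_0$ and $\alpha_{-1}=1$, it is updated as follows:
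\begin{equation}\label{rule}
\text{for }k\in\{0,m,2m,\dots\},\qquad
\alpha_k=\begin{cases}\text{a uniform draw from }\{1,2\},&\text{if }\|(X_k,V_k)\|\le R,\\ \alpha_{k-1},&\text{otherwise.}\end{cases}
\end{equation}
The $U_k$ are i.i.d., and all sources of randomness are independent.

The first result concerns optimization with an approximate gradient.

\begin{theorem}\label{thm_opt}
Under Assumptions \ref{as_sym}--\ref{as_an} there are constants $C_*,R_1$, depending only on $\Phi$ and $R_0$, with the following property. Let $d\ge C_*$, $\varepsilon\in(0,1]$ and
\begin{equation}\label{param}
\beta\ge(d/\varepsilon)^{C_*},\qquad 0<\gamma\le\beta^{-C_*},\qquad 0<\lambda\le\gamma^4 .
\end{equation}
Suppose that
\begin{equation}\label{oracle}
\|E[g(x,U_0)]-\nabla F(x)\|\le\gamma,\qquad E\|g(x,U_0)\|^4\le\gamma^{-1}\qquad\text{for }\|x\|\le R_1 .
\end{equation}
Then, with probability at least $1-1/d$, the algorithm (\ref{sghmc}), (\ref{rule}) has an iterate with $k\le1/(\gamma\lambda)$, $\|X_k\|\le R$ and $F(X_k)\le F^*+\varepsilon$.
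\end{theorem}
\begin{proof} See Section \ref{proof_opt}. \end{proof}

To turn this into a statement about learning, we describe the data and the loss.

\begin{assumption}[Multi-index model]\label{as_model}
A data point is $Z=(a,Y)$ with $a\in\R^d$. The law of $(\Theta^\top a,Y)$ does not depend on $d$ or $\Theta$, the vector $\Theta^\top a$ is sub-Gaussian, and $Y$ has moments of all orders. The component of $a$ orthogonal to $\Theta$ is standard Gaussian and independent of this pair. The loss is
$$f(x,Z)=\ell(W^\top a,\vartheta,Y),\qquad \vartheta=(W^\top W,w),$$
for a fixed function $\ell$ such that:
\begin{itemize}
\item[(i)] $\ell(t,\vartheta,y)$ is $C^2$ in $(t,\vartheta)$. The function and these derivatives are bounded by a polynomial in $\|t\|+\|y\|$, locally uniformly in $\vartheta$. Moreover, $F_0(x)\to\infty$ as $\|x\|\to\infty$.
\item[(ii)] Every $\vartheta$ arising from a point with $\|x\|<4R_0$ has a complex neighbourhood to which all the functions $\ell(t,\cdot,y)$ extend holomorphically, with a polynomial bound as in (i).
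\end{itemize}
\end{assumption}

\begin{remark}
With weight decay added to the loss, Assumption \ref{as_model} covers the following examples: $\tanh$ networks of any fixed width and depth under the square loss; two-layer softplus or GELU networks under the square loss; and maximum likelihood for the means of an equal-weight mixture of $p$ standard Gaussians. All layers are trained, and the model may be misspecified.

If the unpenalized risk has a global minimizer of norm at most $R_0$, one may use the penalty $(\|x\|^2-16R_0^2)_+^3$ instead of weight decay. It leaves $F^*$ unchanged.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm_main}
Under Assumption \ref{as_model} there is a constant $C_*$, depending only on the model and $R_0$, with the following property. Let $d\ge C_*$ and $\varepsilon\in(0,1]$, let (\ref{param}) hold, and let $n\ge\gamma^{-3}$. Run (\ref{sghmc}), (\ref{rule}) for $\lfloor1/(\gamma\lambda)\rfloor$ iterations, with minibatches of any fixed size drawn uniformly from the dataset. Among the iterates of norm at most $R$, let $X^\dagger$ have the least empirical risk. Then
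$$P\big(F(X^\dagger)-F^*\le2\varepsilon\big)\ge1-2/d .$$
In particular, $(d/\varepsilon)^C$ samples and iterations suffice.
\end{theorem}
\begin{proof} See Section \ref{proof_main}. \end{proof}

Without momentum the corresponding statement fails. Consider linear regression with a non-convex loss:
\begin{equation}\label{example}
\begin{gathered}
a\sim N(0,I_d),\qquad Y=\langle x^*,a\rangle,\qquad \|x^*\|=100,\\
f(x,Z)=\ell_0(\langle x,a\rangle-Y),\qquad \ell_0(t)=\kappa t^2+t^2e^{-t^2/2},\qquad\kappa=10^{-4}.
\end{gathered}
\end{equation}
Assumption \ref{as_model} holds with $p=r=1$ and $q=0$. We have $F^*=F(x^*)=0$ and $\nabla^2F(x^*)=2(1+\kappa)I$. Gradient descent is therefore unstable at $x^*$ for step sizes $\theta\ge1$.

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ such that the following holds for problem (\ref{example}) with $d\ge3$. Run (\ref{sgld}) from any point with $\|X_0-x^*\|\ge4$. Use either the exact gradient $\nabla F$, or minibatches of at least $Cd$ distinct data points whose indices are chosen in advance, independently of the data. Let $\theta_k\in[0,25]$ and $\sigma_k\ge0$ be arbitrary measurable functions of the past, the data and $x^*$. Then, for every $N$,
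$$P\Big(\min_{k\le N}F(X_k)-F^*<\tfrac1{20}\Big)\le5(N+1)2^{-d}.$$
\end{theorem}
\begin{proof} See Section \ref{proof_lower}. \end{proof}

If the direction of $x^*$ is uniformly random, any initialization independent of it satisfies $\|X_0-x^*\|\ge4$ except with exponentially small probability. On this example the separation already holds for the recursion exactly as it appears in \cite{CR}.

\begin{theorem}\label{thm_const}
For problem (\ref{example}) there is a nonempty open set of frictions $\gamma>0$, independent of $d$, with the following property. For each such $\gamma$ and each $\varepsilon>0$ there are $T,c>0$, independent of $d$, such that if
$$\lambda+\frac d\beta+\sup_{\|x\|\le300}\Big(\|E[g(x,U_0)]-\nabla F(x)\|+\lambda E\|g(x,U_0)\|^2\Big)\le c,$$
then (\ref{sghmc}) with $\alpha_k\equiv1$ and $X_0=V_0=0$ satisfies $P\big(F(X_{\lceil T/\lambda\rceil})\le\varepsilon\big)\ge1-\varepsilon$.
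\end{theorem}
\begin{proof} See Section \ref{proof_const}. \end{proof}

\section{Related work and our contributions}\label{sec_related}

Non-asymptotic guarantees for smooth dissipative losses were obtained for SGLD in \cite{RRT} and for SGHMC in \cite{GGZ,CR,AS}. The SGHMC bounds rest on the contraction theorem of \cite{EGZ} and inherit its exponential dependence on the dimension. They apply to general dissipative losses, which need not have the structure assumed here. Global convergence of SGD driven by sufficiently strong gradient noise is studied in \cite{Woj,AIMM}, without polynomial bounds in the dimension.

Several results suggest that the benefit of momentum is limited. The relaxation time of the underdamped diffusion is at least of the order of the square root of the overdamped one \cite{EL}. Kinetic annealing converges under the same logarithmic cooling condition as classical annealing \cite{Mon}. At small learning rates, SGD with and without momentum behave alike in the regimes considered in \cite{WMW}. Our theorems concern hitting times from a given initialization, so they do not contradict these results.

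An exponential gain from learning rate decay, without momentum, is proved in \cite{OHK}. Oscillating learning rates for SGHMC were proposed in \cite{ZLZ}. The use of a radial free energy barrier to obtain a lower bound for MCMC appears in \cite{BMNW}, and Theorem \ref{thm_lower} is in that spirit. That a heavy ball can roll over a barrier, as in Theorem \ref{thm_const}, is an old observation, see \cite{AGR}.

For multi-index models, polynomial guarantees for gradient methods usually rely on additional structure. Examples are a monotone population loss \cite{BGJ}, layerwise training on particular targets \cite{ABM}, and a nonparametric link function fitted on a faster time scale \cite{BBP}. Purpose-built estimators recover the hidden subspace in great generality \cite{DLB}, and specially designed networks let SGD emulate other algorithms \cite{AbS}. For a prescribed architecture, spurious local minima occur even in the population risk \cite{SS,JZB}.

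The contributions of this paper are as follows.
\begin{itemize}
\item Theorem \ref{thm_main} gives global optimization in polynomial time for every model in the class, by one gradient algorithm. The algorithm uses the model only through $R_0$ and an upper bound on $C_*$. We know of no earlier guarantee of this generality for a gradient method.
\item Theorems \ref{thm_main}--\ref{thm_const} separate SGHMC exponentially from SGLD, and hence from simulated annealing, with adaptive schedules. To our knowledge this is the first such separation.
\item Two observations drive the proof. First, for an analytic risk, the direction from almost any point to a global minimizer is a combination of gradients that momentum can generate locally (Lemma \ref{lem_dir}). This replaces any rank or genericity condition. Second, the entropy of the irrelevant directions is a function of a conserved quantity (Steps 2 and 4 of Section \ref{proof_opt}).
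\end{itemize}

The remaining tools are adapted from known ones.
\begin{itemize}
\item That conservation of volume compensates for one-sided controls is a classical idea in control theory \cite{Lob,Hai}. We quantify it through Dirichlet forms and comparison along words, as in \cite{DSC,GL}.
\item Lemma \ref{lem_kick} is a quantitative form of the symmetric product of \cite{LM}; see also \cite{DN}.
\item Lemma \ref{lem_dir} was suggested by the behaviour of geodesics orthogonal to a Riemannian foliation \cite{Mol}.
\item The absorption of minibatch noise into Gaussian noise follows \cite{DNR}.
\end{itemize}

\section{Proofs}\label{sec_proof}

\subsection{A hitting estimate}

Let $(S_j)$ be a Markov chain whose kernel $\Pi$ has a $\sigma$-finite invariant measure $\m$. Reversibility is not assumed. For $\psi\in L^2(\m)$ put
$$\mathcal E(\psi)=\frac12\iint(\psi(s')-\psi(s))^2\,\Pi(s,ds')\,\m(ds)=\langle\psi,\psi-\Pi^*\psi\rangle_{L^2(\m)} .$$

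\begin{lemma}\label{lem_hit}
Let $A\subset\mathcal K$ and $\mathcal T$ be measurable sets with $\m(\mathcal K)<\infty$. Suppose that $\int_A\psi^2d\m\le\Lambda\,\mathcal E(\psi)$ for all $\psi\in L^2(\m)$ vanishing on $\mathcal T$. Then, for $N\ge1$,
$$\int_AP_s\big(S_0,\dots,S_N\in\mathcal K\setminus\mathcal T\big)\,\m(ds)\le2\,\m(\mathcal K)\sqrt{\Lambda/N}.$$
\end{lemma}
\begin{proof}
Let $\mathbb M=\int P_s\,\m(ds)$, a shift-invariant measure on paths. Define
$$\psi_0=1_{A\setminus\mathcal T},\qquad \psi_{j+1}=1_{\mathcal T^c}\Pi^*\psi_j,\qquad \psi=\sum_{j=0}^N\psi_j .$$
Since $\psi\ge0$ and $\psi$ vanishes on $\mathcal T$,
$$\mathcal E(\psi)=\langle\psi,\psi_0-\psi_{N+1}\rangle\le\int_A\psi\,d\m .$$
The hypothesis and the Cauchy--Schwarz inequality give $(\int_A\psi)^2\le\m(A)\Lambda\int_A\psi$. Hence $\int_A\psi\,d\m\le\Lambda\,\m(A)$.

The last integral equals the $\mathbb M$-integral, over $\{S_0\in A\}$, of the number of visits to $A$ made by time $N$ and before hitting $\mathcal T$. Fix $b>0$. By Markov's inequality, the paths counted in the lemma that visit $A$ more than $b$ times have measure at most $\Lambda\,\m(\mathcal K)/b$.

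For the other paths, let $B_i$ be the event that $S_i\in A$, that $S_i,\dots,S_{i+N}\in\mathcal K$, and that at most $b$ of these states lie in $A$. Each of $B_0,\dots,B_N$ implies $S_N\in\mathcal K$. At most $b$ of them occur together, as one sees by considering the first that occurs. Therefore $(N+1)\mathbb M(B_0)\le b\,\m(\mathcal K)$. Add the two bounds and take $b=\sqrt{\Lambda N}$.
\end{proof}

\subsection{Steering to a global minimizer}

In this subsection we study $F_0$ on $\X_{d_0}$. Let $\mathcal A$ be the smallest linear space of functions on $\mathcal O$ that contains $F_0$ and is closed under $\varphi\mapsto\|\nabla\varphi\|^2$. By polarization it is closed under $(\varphi,\varphi')\mapsto\langle\nabla\varphi,\nabla\varphi'\rangle$. Its elements are analytic. They are also invariant under $W\mapsto OW$ for every orthogonal matrix $O$ with $O\Theta=\Theta$.

Let $\nu$ be the largest dimension of $\{\nabla\varphi(y):\varphi\in\mathcal A\}$ over $y\in\mathcal O$. Choose $\varphi_1,\dots,\varphi_\nu\in\mathcal A$ whose gradients are independent at some point, and set
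$$\Delta=\det\big(\langle\nabla\varphi_i,\nabla\varphi_j\rangle\big)_{i,j\le\nu},$$
with $\Delta=1$ if $\nu=0$. Because of symmetries, these gradients never span the whole space. The next lemma shows that they still span the direction we need.

\begin{lemma}\label{lem_dir}
Let $y\in\mathcal O$ with $\|y\|\le R_0$ and $\Delta(y)\ne0$. Then $F_0$ has a global minimizer $y^*$ with $\|y^*\|\le3R_0$ and
$$y^*-y\in\operatorname{span}\{\nabla\varphi_1(y),\dots,\nabla\varphi_\nu(y)\}.$$
\end{lemma}
\begin{proof}
For $t>0$ let $x=x_t$ be a global minimizer of $F_0+\|\cdot-y\|^2/(2t)$. The first-order condition, and comparison with a minimizer of $F_0$ of norm at most $R_0$, give
\begin{equation}\label{prox}
y=x+t\nabla F_0(x),\qquad\|x-y\|\le2R_0,\qquad F_0(x)\le F^*+2R_0^2/t .
\end{equation}

We first check that the segment from $x$ to $y$ lies in $\mathcal O$. The norm condition follows from (\ref{prox}). Let $B$ and $B'$ be the components $W_\perp$ of $x$ and $y$. By (\ref{prox}) and Lemma \ref{lem_sym}(i), the columns of $B'$ lie in the column space of $B$. Since $B'$ has rank $p$, both matrices have rank $p$ and the same column space.

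Let $e$ be a unit vector in this space. Applying the reflection $I-2ee^\top$ to $x$ preserves $F_0(x)$ and adds $4\langle B^\top e,B'^\top e\rangle$ to $\|x-y\|^2$. By minimality this product is non-negative. Hence $((1-\tau)B+\tau B')^\top e\ne0$ for all $\tau\in[0,1]$, and the rank is $p$ along the whole segment.

Put $\omega=\nabla\varphi_1\wedge\dots\wedge\nabla\varphi_\nu$. By maximality of $\nu$, we have $\omega\wedge\nabla\varphi\equiv0$ on $\mathcal O$ for every $\varphi\in\mathcal A$. For $(y',\tau)$ near $(x,0)$, the equation $y'=x'+\tau\nabla F_0(x')$ determines $x'$ near $x$ as an analytic function of $(y',\tau)$. Set
$$u(y',\tau)=F_0(x')+\frac\tau2\|\nabla F_0(x')\|^2 .$$
Differentiation gives
$$du=\langle\nabla F_0(x'),dy'\rangle-\tfrac12\|\nabla F_0(x')\|^2d\tau .$$
Thus $\nabla u=\nabla F_0(x')$ and $\partial_\tau u=-\frac12\|\nabla u\|^2$. In the expansion $u=\sum_j\tau^ju_j(y')$ we therefore have
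$$u_0=F_0,\qquad(j+1)u_{j+1}=-\frac12\sum_{i=0}^j\langle\nabla u_i,\nabla u_{j-i}\rangle .$$
Each $u_j$ is the restriction of an element of $\mathcal A$, so $\omega\wedge\nabla u=0$. Taking $x'=x$, we find that
$$\omega\big(x+\tau\nabla F_0(x)\big)\wedge\nabla F_0(x)=0$$
for small $\tau$. The left side is analytic in $\tau$ on a neighbourhood of $[0,t]$, because the segment lies in $\mathcal O$. So it also vanishes at $\tau=t$.

Since $\omega(y)\ne0$, the vector $x_t-y=-t\nabla F_0(x_t)$ belongs to the required span. By (\ref{prox}), any limit point of $x_t$ as $t\to\infty$ can serve as $y^*$.
\end{proof}

On phase space define the drifts and kicks
$$D_t(x,v)=(x+tv,v),\qquad K^\varphi_t(x,v)=(x,v-t\nabla\varphi(x)),\qquad t\in\R .$$
We write $K_t$ when $\varphi$ is the risk. A \emph{word} is a finite composition of letters $D_t$ and $K_t$, whose coefficients $t$ may have either sign. The \emph{path} of a word from a given point is obtained by running each letter continuously from $0$ to its coefficient.

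\begin{lemma}\label{lem_kick}
For each $\varphi\in\mathcal A$ and each compact $\mathcal C\subset\mathcal O$ there is $C$ with the following property. For all $b\ge2$ and $|t|\le b$ there is a word with at most $C$ letters and coefficients at most $b^C$ in absolute value such that, for all $x\in\mathcal C$ and $\|v\|\le b$, its path from $(x,v)$ keeps the position within $1/b$ of $x$ and ends within $1/b$ of $K^\varphi_t(x,v)$.
\end{lemma}
\begin{proof}
Call an analytic function on $\mathcal O$ realizable if it has this property. The function $F_0$ is realizable, with a single letter.

We use a substitution rule. Consider a bounded number of maps $D_t$ and $K^\varphi_t$, with $\varphi$ realizable and $|t|\le a$, where $a\ge2$. Suppose that along the path of their composition the velocities are $O(a)$ and the kicks take place in a fixed compact subset of $\mathcal O$. Each factor is then $O(a)$-Lipschitz near the path. Replace each kick by its word, for a slightly larger compact set and for $b=a^C$ with $C$ large. This changes the positions and the end point by at most $1/a$.

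Since $K_t^{\varphi+\varphi'}=K_t^\varphi K_t^{\varphi'}$, the rule shows that the realizable functions form a linear space. It remains to treat $\|\nabla\varphi\|^2$ for realizable $\varphi$. Put $a=b^C$ with $C$ large and $\tau=t/a^2$, and consider
$$K^\varphi_aD_\tau K^\varphi_{-2a}D_\tau K^\varphi_a .$$
Write $\nabla\varphi$ and $\nabla^2\varphi$ for the derivatives at $x$. By Taylor's formula, the successive velocities and positions are
\begin{align*}
v_1&=v-a\nabla\varphi, & x_1&=x-(t/a)\nabla\varphi+O(b^2/a^2),\\
v_2&=v+a\nabla\varphi-2t\,\nabla^2\varphi\,\nabla\varphi+O(b^2/a), & x_2&=x+\tau(v_1+v_2)=x+O(b^2/a^2),\\
v_3&=v-2t\,\nabla^2\varphi\,\nabla\varphi+O(b^2/a).
\end{align*}
As $2\nabla^2\varphi\,\nabla\varphi=\nabla\|\nabla\varphi\|^2$, the substitution rule completes the proof.
\end{proof}

For $x\in\X_d$ put $\chi(x)=(\Theta^\top W,W_\perp^\top W_\perp,w)$. For a triple $(M,Q,w)$ with $Q$ positive definite, let $\mathsf y(M,Q,w)\in\X_{d_0}$ be the point whose matrix has row blocks $M,Q^{1/2},0$ and whose second component is $w$. The map $\mathsf y$ is analytic. Define the compact convex set
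$$\mathcal C_0=\big\{(M,Q,w):\|M\|\le1,\ \tfrac12I\preceq Q\preceq2I,\ w\in[-1,1]^q\big\}.$$
On $\mathcal C_0$ we have $\|\mathsf y\|\le R_0$. From now on, $L=d/\varepsilon$.

\begin{lemma}\label{lem_steer}
There is $C_1$ such that, for all large $d$, there is a compact set $\mathcal G\subset\mathcal C_0$ with $P(\chi(X_0)\notin\mathcal G)\le1/(4d)$ and the following property. For every $y\in\mathsf y(\mathcal G)$ and $\varepsilon\in(0,1]$ there is a word with at most $C_1$ letters and coefficients at most $L^{C_1}$ in absolute value, whose path from $(y,0)$ stays in the ball of radius $4R_0$ and ends at a position where $F_0\le F^*+\varepsilon/2$.
\end{lemma}
\begin{proof}
The function $\Delta\circ\mathsf y$ is analytic on the convex open set
$$\{Q\succ0,\ \|M\|^2+\operatorname{tr}Q+\|w\|^2<16R_0^2\}.$$
It is not identically zero, because every point of $\mathcal O$ is a rotation of a point in the range of $\mathsf y$. Consequently
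$$\operatorname{Leb}\big(\mathcal C_0\cap\{\Delta\circ\mathsf y\le\delta\}\big)\le C\delta^c\qquad\text{for all }\delta>0 .$$
Indeed, by the Weierstrass preparation theorem the function is locally a non-vanishing factor times a monic polynomial in one linear coordinate. A monic polynomial of degree $j\ge1$ has modulus at most $\delta$ on a set of length at most $2j\delta^{1/j}$.

By Lemma \ref{lem_wish}, the density of $\chi(X_0)$ is at most $d^C$. Also $P(\chi(X_0)\notin\mathcal C_0)\le Ce^{-cd}$. Hence $\mathcal G=\mathcal C_0\cap\{\Delta\circ\mathsf y\ge d^{-C'}\}$ has the required probability if $C'$ is large.

For $y\in\mathsf y(\mathcal G)$, Lemma \ref{lem_dir} and Cramer's rule give $y^*-y=-\sum_it_i\nabla\varphi_i(y)$ with $|t_i|\le d^C$. The map
$$D_1K^{\varphi_1}_{t_1}\cdots K^{\varphi_\nu}_{t_\nu}$$
takes $(y,0)$ along a straight segment to the position $y^*$. By the substitution rule we obtain a word with boundedly many letters and coefficients at most $L^C$, whose positions differ from these by at most $c\varepsilon$. Here $c$ can be any prescribed small constant. The velocities along its path are at most $L^C$.

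Finally, replace each $K_t$ by $K_{t/b}$ and each $D_t$ by $D_{bt}$. Since the initial velocity is zero, this keeps the positions and divides all velocities by $b$. For $b=2L^C$ the path stays in the ball of radius $3R_0+1\le4R_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_opt}}\label{proof_opt}

We replace the algorithm by a chain that preserves volume. The words of Lemma \ref{lem_steer} use negative coefficients, which the algorithm cannot execute. The Dirichlet form, however, does not distinguish a map from its inverse, so the words still verify the hypothesis of Lemma \ref{lem_hit}. We then show that the accessible volume exceeds the volume of the initial region by only a polynomial factor.

\begin{proof}
Put $h=m\lambda\in[1/\beta,2/\beta]$, $N=\lceil\gamma^{-1/4}\rceil$ and $\eta=\gamma^{1/3}$. The constants $C$ below do not depend on $C_*$, which we take as large as needed. In particular
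$$Nm\le1/(\gamma\lambda),\qquad\eta\le h^2,\qquad N\eta\le2\gamma^{1/12}.$$
We write $s=(x,v)$ for a point of $\X_d\times\X_d$, with $x=(W,w)$ and $v=(W',w')$. Let $\mathcal B=\{\|s\|\le R\}$ and
$$\mathcal T=\{s:\|x\|\le R,\ F(x)\le F^*+\varepsilon\}.$$
By Lemma \ref{lem_sym}, all bounds for $F$ and $\nabla F$ on balls are uniform in $d$.

\emph{Step 1: the auxiliary chain.} Let $\zeta=(\zeta_1,\dots,\zeta_m)$ consist of independent $N(0,2\gamma\lambda\beta^{-1}I)$ vectors, conditioned on all partial sums having norm at most $\eta$. Let $T_{\alpha,\zeta}$ be the composition of the $m$ maps
\begin{equation}\label{ideal}
(x,v)\mapsto\big(x+\lambda v,\ v-\lambda\alpha\nabla F(x+\lambda v)+\zeta_i\big),\qquad i=1,\dots,m .
\end{equation}
Each map is composed of a drift, a kick and a translation. So $T_{\alpha,\zeta}$ is a bijection that preserves Lebesgue measure.

For $s$ in a fixed ball, all intermediate points are within $Ch$ of $s$. Gr\"onwall's lemma then gives
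\begin{equation}\label{block}
\|T_{\alpha,\zeta}s-T_{\alpha,0}s\|\le C\eta,\qquad T^{\pm1}_{\alpha,\zeta}s=s\pm h\,(v,-\alpha\nabla F(x))+O(h^2).
\end{equation}

The auxiliary chain has states $(s,\alpha)$ with $\alpha\in\{1,2\}$, and starts from $((X_0,V_0),1)$. In one step it redraws $\alpha$ uniformly if $s\in\mathcal B$, and then applies $T_{\alpha,\zeta}$ with a fresh $\zeta$. Both operations preserve the product $\m$ of Lebesgue measure and counting measure. We identify a subset of phase space with its product with $\{1,2\}$.

\emph{Step 2: two nearly conserved quantities.} Let $H_\alpha(s)=\frac12\|v\|^2+\alpha F(x)$, and let $E_0$ be the maximum of $H_1$ and $H_2$ on $\mathcal B$. Choose $R_1$, independent of $d$, such that $H_\alpha(s)\le E_0+1$ implies $\|s\|\le R_1-1$.

A step (\ref{ideal}) with $\zeta_i=0$ changes $H_\alpha$ by $O(\lambda^2)$. By (\ref{block}), a whole block therefore changes it by at most $C(m\lambda^2+\eta)\le C\eta$. The value of $\alpha$ changes only in $\mathcal B$. By induction, a chain started in $\mathcal B$ has $H_\alpha\le E_0+CN\eta\le E_0+1$ during its first $N$ steps. It stays in the ball of radius $R_1$, and so do the intermediate points of its blocks.

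Next, consider the $d\times2p$ matrix $[W_\perp,W'_\perp]$ and put
$$G(s)=[W_\perp,W'_\perp]^\top[W_\perp,W'_\perp],\qquad J(s)=\det G(s).$$
A drift adds multiples of the last $p$ columns to the first $p$. By Lemma \ref{lem_sym}(i), a kick adds combinations of the first $p$ columns to the last $p$. Neither changes $J$, so $J\circ T_{\alpha,0}=J$. On balls, $J$ is Lipschitz uniformly in $d$. By (\ref{block}),
\begin{equation}\label{Jcons}
J\text{ changes by at most }CN\eta\le C\gamma^{1/12}\text{ during the first }N\text{ steps.}
\end{equation}

\emph{Step 3: a Poincar\'e inequality.} Let
$$A=\Big\{s:\ \chi(x)\in\mathcal G,\ \|v\|\le\beta^{-1/4},\ \tfrac12\le(\beta/d)^pJ(s)\le2\Big\}\subset\mathcal B .$$
The variable $(\beta/d)^pJ(X_0,V_0)$ has the law of $\det(B^\top B/d)$, where $B$ is a $(d-r)\times2p$ standard Gaussian matrix. Together with Lemma \ref{lem_steer} and Markov's inequality for $\|V_0\|^2$, this gives
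\begin{equation}\label{init}
P\big((X_0,V_0)\notin A\big)\le1/(2d).
\end{equation}
We claim that
\begin{equation}\label{poinc}
\int_A\psi^2\,d\m\le\beta^C\,\mathcal E(\psi)\qquad\text{for all }\psi\in L^2(\m)\text{ vanishing on }\mathcal T .
\end{equation}

Write $\psi_\alpha=\psi(\cdot,\alpha)$. By the definition of $\mathcal E$, for all $\alpha,\alpha'$,
$$E\int_{\mathcal B}\big(\psi_{\alpha'}(T_{\alpha',\zeta}s)-\psi_\alpha(s)\big)^2ds\le4\,\mathcal E(\psi).$$
The triangle inequality gives $\int_{\mathcal B}(\psi_1-\psi_2)^2\le16\,\mathcal E(\psi)$, and then
\begin{equation}\label{edge}
E\int1_{\{s\in\mathcal B,\ Ts\in\mathcal B\}}\big(\psi_1(Ts)-\psi_1(s)\big)^2ds\le36\,\mathcal E(\psi)
\end{equation}
for $T=T_{\alpha,\zeta}$. By a change of variables, (\ref{edge}) also holds for $T=T_{\alpha,\zeta}^{-1}$.

Partition $\mathcal G$ into at most $\beta^C$ measurable cells of diameter at most $\beta^{-1/4}$. Fix a cell, a point $\chi_0$ in it, and the word given by Lemma \ref{lem_steer} for $y=\mathsf y(\chi_0)$. Let $A'$ be the part of $A$ where $\chi(x)$ lies in this cell.

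For $s\in A'$, the polar decomposition of $W_\perp$ gives an isometry $\iota$ as in Lemma \ref{lem_sym} with $x=\iota\,\mathsf y(\chi(x))$. So $s$ is within $C\beta^{-1/4}$ of $(\iota y,0)$. The path of the word from $(\iota y,0)$ is the image under $\iota$ of its path from $(y,0)$. We call it the reference path.

By (\ref{block}), whatever noise is used in each factor, we have on $\mathcal B$
$$T_1^{-1}T_2=K_h+O(h^2),\qquad T_1T_2^{-1}T_1=D_h+O(h^2).$$
The inverse products approximate $K_{-h}$ and $D_{-h}$ in the same way. Replace each letter with coefficient $t$ by $\lfloor|t|/h\rfloor$ such products, using independent noises in all factors. This gives a sequence of $j_*\le3C_1L^{C_1}/h\le\beta^2$ random maps $T^{\pm1}_{\alpha,\zeta}$, which is the same for all $s\in A'$. Let $s_0=s,s_1,\dots,s_{j_*}$ be the successive images of $s$.

The maps $K_t$ and $D_t$ form one-parameter groups. They are $CL^{C_1}$-Lipschitz for $|t|\le L^{C_1}$ and positions in a fixed ball. Within one letter we commit at most $L^{C_1}/h$ errors of size $Ch^2$, and a rounding error $Ch$. Thus, as long as the points remain in $\mathcal B$, a deviation $\delta$ from the reference path grows during one letter to at most $CL^{C_1}\delta+CL^{2C_1}h$.

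There are at most $C_1$ letters, so the deviation never exceeds $L^C\beta^{-1/4}$. By (\ref{param}), all the $s_j$ lie in $\mathcal B$ and $s_{j_*}\in\mathcal T$, for every value of the noises.

Hence $\psi_1(s)=\sum_{j=1}^{j_*}(\psi_1(s_{j-1})-\psi_1(s_j))$. The map $s\mapsto s_{j-1}$ preserves volume and is independent of the $j$th noise. By the Cauchy--Schwarz inequality and (\ref{edge}),
$$\int_{A'}\psi_1^2\,ds\le36\,j_*^2\,\mathcal E(\psi).$$
Summing over the cells and using the bound on $\psi_1-\psi_2$ proves (\ref{poinc}).

\emph{Step 4: the accessible volume.} Divide $A$ into at most $2d$ sets
$$A_i=A\cap\{J_i\le J<(1+1/d)J_i\},\qquad J_i=\tfrac12(d/\beta)^p(1+1/d)^i .$$
Put
$$\mathcal K_i=\{s:\|s\|\le R_1,\ J(s)\le(1+2/d)J_i\}.$$
We have $C\gamma^{1/12}\le\beta^{-p}/2\le J_i/d$. By Step 2 and (\ref{Jcons}), a chain started in $A_i$ stays in $\mathcal K_i$ for $N$ steps.

Consider the statistic $(\Theta^\top W,\Theta^\top W',w,w',G)$, whose dimension does not depend on $d$. By Lemma \ref{lem_wish}, it maps Lebesgue measure to a measure with density $c_dJ^{(d-d_0-1)/2}$, for some constant $c_d$. It is bounded on $\mathcal K_i$ uniformly in $d$. Since $(1+2/d)^{d/2}\le e$,
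$$\m(\mathcal K_i)\le C\,c_d\,J_i^{(d-d_0-1)/2}.$$

The density $\pi_0$ of $(X_0,V_0)$ is a function of the same statistic. The initial value of the statistic therefore has density $\pi_0\,c_dJ^{(d-d_0-1)/2}$. By Lemma \ref{lem_wish} and scaling, this density is at most $\beta^C$. Since $J\ge J_i$ on $A_i$, we conclude that
$$\m(\mathcal K_i)\,\operatorname*{ess\,sup}_{A_i}\pi_0\le\beta^C .$$

Apply Lemma \ref{lem_hit} to each pair $A_i\subset\mathcal K_i$, using (\ref{poinc}). With (\ref{init}), the probability that the auxiliary chain starts outside $A$ or avoids $\mathcal T$ for $N$ steps is at most
\begin{equation}\label{fail}
\frac1{2d}+2d\,\beta^CN^{-1/2}\le\frac1{2d}+\beta^C\gamma^{1/8}.
\end{equation}

\emph{Step 5: return to the algorithm.} First remove the conditioning on the noises. By Doob's inequality, this changes the law of the first $N$ blocks in total variation by at most
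$$N\,\frac{2\gamma h(dp+q)}{\beta\eta^2}\le C\gamma^{1/12}.$$

Now compare (\ref{sghmc}) with the unconditioned recursion (\ref{ideal}), both run with the rule (\ref{rule}) and stopped on leaving the ball of radius $R_1$. Given the same past, the next positions agree. The next velocity of the algorithm is shifted by $\lambda e_k$, where
$$e_k=-\gamma V_k-\alpha_k\big(g(X_k,U_k)-\nabla F(X_k+\lambda V_k)\big).$$
By (\ref{oracle}), conditionally on the past, $\|E[e_k]\|\le C\gamma$ and $E\|e_k\|^4\le C/\gamma$. Apply Lemma \ref{lem_kl} to $\sqrt{\lambda\beta/(2\gamma)}\,e_k$. It bounds the relative entropy of one step by
$$C\big(\lambda\beta\gamma+\lambda^2\beta^2\gamma^{-3}\big)\le C\lambda\beta^2\gamma .$$
By the chain rule, the relative entropy over $Nm$ iterations is at most $C\beta\gamma^{3/4}$.

Pinsker's inequality and (\ref{fail}) show that the algorithm avoids $\mathcal T$ for $Nm$ iterations with probability at most $1/(2d)+\beta^C\gamma^{1/12}$. This is at most $1/d$ when $C_*$ is large.
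\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{proof_main}

Assumptions \ref{as_sym}--\ref{as_an} hold by Lemma \ref{lem_an}. Let $R_1$ be as in Theorem \ref{thm_opt}, and put
$$\Gamma(Z)=\sup_{\|x\|\le R_1}\big(|f(x,Z)|+\|\nabla f(x,Z)\|+\|\nabla^2f(x,Z)\|\big).$$
Assumption \ref{as_model} gives $E[\Gamma(Z)^4]\le d^C$.

We use the following maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdV}. Let functions $\psi_x(Z)$ be indexed by a ball of radius $R_1$ in $\R^D$, bounded by $\Gamma(Z)$ and $\Gamma(Z)$-Lipschitz in $x$. Then
$$E\sup_x\Big|\frac1n\sum_i\psi_x(Z_i)-E[\psi_x(Z)]\Big|\le C(R_1)\sqrt{D\,E[\Gamma(Z)^2]/n}.$$
Applying it to $f$ and to each coordinate of $\nabla f$ yields
$$E\sup_{\|x\|\le R_1}\big(|F_{\mathbf Z}(x)-F(x)|+\|\nabla F_{\mathbf Z}(x)-\nabla F(x)\|\big)\le d^Cn^{-1/2}\le d^C\gamma^{3/2}.$$

Increase $C_*$ if necessary. By Markov's inequality, with probability at least $1-1/d$ this supremum is at most $\gamma$ and $\frac1n\sum_i\Gamma(Z_i)^4\le\gamma^{-1}$. Condition on such a dataset. The minibatch gradient has mean $\nabla F_{\mathbf Z}$, so by Jensen's inequality it satisfies (\ref{oracle}) for every batch size.

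By Theorem \ref{thm_opt}, with conditional probability at least $1-1/d$, some iterate of norm at most $R$ has risk at most $F^*+\varepsilon$. In that case $F(X^\dagger)\le F^*+\varepsilon+2\gamma\le F^*+2\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm_lower}}\label{proof_lower}

A Gaussian integral gives $F(x)=\phi(\|x-x^*\|)$, where
\begin{equation}\label{phi}
\phi(\rho)=\kappa\rho^2+\frac{\rho^2}{(1+\rho^2)^{3/2}},\qquad
\phi'(\rho)=\rho\,\big(2\kappa-u(\rho)\big),\qquad u(\rho)=\frac{\rho^2-2}{(1+\rho^2)^{5/2}} .
\end{equation}
The function $u$ increases on $[0,2]$ and decreases to zero on $[2,\infty)$, and $u(8)>0.0018$. For $\rho\ge2$ we have $\phi(\rho)\ge\kappa\rho^2+0.7/\rho>1/20$. It therefore suffices to bound the probability of coming within distance $2$ of $x^*$.

Put $\rho=\|x-x^*\|$. Call a gradient estimate $g$ good if
\begin{equation}\label{good}
\langle g(x),x-x^*\rangle\le0\ \text{ for }2\le\rho\le8,\qquad
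\langle g(x),x-x^*\rangle\le\rho^2/50\ \text{ for }\rho\ge8 .
\end{equation}
The exact gradient is good by (\ref{phi}). For a batch $a_1,\dots,a_b$, write $t_i=\langle a_i,x-x^*\rangle$. Then
$$\langle g(x),x-x^*\rangle=\frac1b\sum_i\big(2\kappa t_i^2+\psi(t_i)\big),\qquad\psi(t)=(2t^2-t^4)e^{-t^2/2}\le1,$$
and $E[\psi(t_i)]=-\rho^2u(\rho)$.

If $b\ge Cd$, then $\frac1b\sum_ia_ia_i^\top\preceq2I$ with probability at least $1-2^{-d-1}$. On this event the quadratic terms contribute at most $4\kappa\rho^2$. This gives the second inequality in (\ref{good}), since $4\kappa+1/64<1/50$.

On the same event, $\frac1b\sum_i\psi(t_i)$ is Lipschitz in $x$ with an absolute constant, because $\psi$ is Lipschitz. Cover the shell $2\le\rho\le8$ by a net of small constant mesh, which has $e^{O(d)}$ points. Since $\psi$ is bounded, Hoeffding's inequality applies at each point. For $C$ large, the average is within $0.005$ of its mean throughout the shell, except on a further event of probability $2^{-d-1}$. On the shell $4\kappa\rho^2-\rho^2u(\rho)<-0.005$, so the first inequality follows. Thus each batch is good with probability at least $1-2^{-d}$.

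Condition on the data and the batches, and suppose that the first $N$ batches are good. Let $\Psi(x)=\|x-x^*\|^{2-d}$, and let $\tau$ be the first $k$ with $\|X_k-x^*\|<2$. Before time $\tau$, by (\ref{good}) and $\theta_k\le25$, the gradient step either does not decrease the distance to $x^*$ or ends at distance at least $4$. It therefore increases $\Psi$ by at most $4^{2-d}$.

The function $\Psi$ is superharmonic on $\R^d$. Adding isotropic Gaussian noise of any variance does not increase its expectation. Hence
$$2^{2-d}P(\tau\le N)\le E[\Psi(X_{N\wedge\tau})]\le(N+1)4^{2-d}.$$
Adding the probability $N2^{-d}$ that some batch is not good completes the proof. \qed

\subsection{Proof of Theorem \ref{thm_const}}\label{proof_const}

Regard $\phi$ as an even function on $\R$. The solution of $\ddot x=-\gamma\dot x-\nabla F(x)$ started at rest at the origin is $x(t)=(1-\rho(t)/100)x^*$, where
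$$\ddot\rho=-\gamma\dot\rho-\phi'(\rho),\qquad\rho(0)=100,\quad\dot\rho(0)=0 .$$
By (\ref{phi}), the critical points of $\phi$ are the global minimum $0$, two local maxima $\pm\rho_1$ with $1<\rho_1<2$, and two local minima $\pm\rho_2$. Also $\phi(\rho_1)<0.4<\phi(100)<2$.

The energy $\frac12\dot\rho^2+\phi(\rho)$ decreases at rate $\gamma\dot\rho^2$. So $|\rho|\le100$ and $|\dot\rho|\le2$, and for $\gamma>0$ the solution converges to a rest point.

Let $I$ be the set of $\gamma\ge0$ for which $\rho$ passes below $\rho_1$. It is relatively open and contains $0$. It is also bounded. Indeed, for $\gamma\ge2$ the function $\rho+\dot\rho/\gamma$ is within $1$ of $\rho$ and has derivative $-\phi'(\rho)/\gamma$. It increases whenever it lies in $[3,7]$, so $\rho\ge6$ at all times.

Let $\gamma^*=\sup I$, so that $\gamma^*>0$ and $\gamma^*\notin I$. For $\gamma=\gamma^*$ the solution stays strictly above $\rho_1$. Its limit cannot be $\rho_2$, since then all nearby frictions would lie outside $I$. So it converges to $(\rho_1,0)$. For $\gamma\in I$ close to $\gamma^*$, the solution therefore crosses $\rho_1$ with energy arbitrarily close to $\phi(\rho_1)$.

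While the energy is at least $\phi(\rho_1)$, the solution cannot turn inside $(-\rho_1,\rho_1)$. Traversing $[-1,1]$ with such an energy would dissipate at least
$$\gamma\int_{-1}^1\sqrt{2(\phi(\rho_1)-\phi(\rho))}\,d\rho,$$
which is bounded away from zero. Hence the energy falls below $\phi(\rho_1)$ inside $(-\rho_1,\rho_1)$, and $\rho(t)\to0$. This behaviour persists for an open set of frictions.

Fix such a $\gamma$, and choose $T$ with $\phi(\rho(t))\le\varepsilon/2$ for $t\ge T$. Stop the algorithm when $\|X_k\|>300$. The gradient of $F$ is Lipschitz on this ball, uniformly in $d$.

By Gr\"onwall's lemma, up to iteration $\lceil T/\lambda\rceil$ the iterates differ from the deterministic solution by at most $C_T(c+M^*)$. Here $C_T$ depends only on $T$ and $\gamma$, and $M^*$ is the largest norm of the martingale formed by the centred gradient noise and the Gaussian noise. Doob's inequality gives $E[(M^*)^2]\le C_Tc$. The claim follows from Markov's inequality when $c$ is small. \qed

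\section{Technical lemmas}\label{sec_tech}

\begin{lemma}\label{lem_sym}
Let Assumptions \ref{as_sym} and \ref{as_smooth} hold.
\begin{itemize}
\item[(i)] The columns of $\nabla_WF(x)$ lie in the span of the columns of $\Theta$ and $W$.
\item[(ii)] Let $O\in\R^{d\times d_0}$ have orthonormal columns, the first $r$ of which form $\Theta$, and put $\iota(W,w)=(OW,w)$. Then $F\circ\iota=F_0$ and $\nabla F\circ\iota=\iota\circ\nabla F_0$.
\item[(iii)] The value $F^*$, the growth of $F$ at infinity, and the bounds and Lipschitz constants of $F$ and $\nabla F$ on balls are those of $F_0$.
\end{itemize}
\end{lemma}
\begin{proof}
A reflection in a hyperplane containing the columns of $\Theta$ and $W$ preserves $F$ and fixes $x$. It therefore fixes $\nabla F(x)$, which proves (i). The first identity in (ii) follows from Assumption \ref{as_sym}, and the second follows from the first and (i). Since $d_0=r+2p$, any two points of $\X_d$ lie in the range of a common $\iota$. This gives (iii).
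\end{proof}

\begin{lemma}\label{lem_wish}
Let $k\ge l+1$. The map $B\mapsto G=B^\top B$ sends Lebesgue measure on $\R^{k\times l}$ to the measure with density $c_{k,l}(\det G)^{(k-l-1)/2}$ on positive definite matrices. If $B$ is standard Gaussian, the density of $B^\top B$ is bounded by a constant depending only on $l$.
\end{lemma}
\begin{proof}
The first statement is the classical Jacobian formula behind the Wishart law, see \cite[Theorem 2.1.14]{Mui}. For $k=l+1$ it shows that the density of $B^\top B$ is a constant times $e^{-\operatorname{tr}G/2}$. For larger $k$, the density is the convolution of this one with a probability measure.
\end{proof}

\begin{lemma}\label{lem_kl}
Let $\xi$ be a standard Gaussian vector and $u$ an independent random vector. Then
$$\mathrm{KL}\big(\mathcal L(\xi+u)\,\|\,\mathcal L(\xi)\big)\le8\big(\|E[u]\|^2+E\|u\|^4\big).$$
\end{lemma}
\begin{proof}
Put $\mu=E\|u\|^4$. By convexity the left side is at most $\frac12E\|u\|^2\le\frac12\sqrt\mu$. This settles the case $\mu>1/2$.

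Otherwise $P(\|u\|\le1)\ge1/2$. Let $\bar u,\bar u'$ be independent copies of $u$ conditioned on this event. Then $\|E[\bar u]\|\le2(\|E[u]\|+\mu)$ and $E\|\bar u\|^4\le2\mu$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the $\chi^2$-divergence of $\mathcal L(\xi+\bar u)$ from $\mathcal L(\xi)$ is
$$E\big[e^{\langle\bar u,\bar u'\rangle}\big]-1\le\|E[\bar u]\|^2+E\|\bar u\|^4\le8\|E[u]\|^2+6\mu .$$
Relative entropy is at most the $\chi^2$-divergence. By convexity, the event $\|u\|>1$ adds at most $\frac12E[\|u\|^21_{\|u\|>1}]\le\mu/2$.
\end{proof}

\begin{lemma}\label{lem_an}
Assumption \ref{as_model} implies Assumptions \ref{as_sym}--\ref{as_an}.
\end{lemma}
\begin{proof}
Put $a_0=\Theta^\top a$ and $(M,Q,w)=\chi(x)$, so that $W^\top W=M^\top M+Q$. Given $(a_0,Y)$, the vector $W^\top a$ is Gaussian with mean $M^\top a_0$ and covariance $Q$. This proves Assumption \ref{as_sym}. Dominated convergence shows that $F$ is $C^2$, so Assumption \ref{as_smooth} holds.

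For $Q\succ0$, let $n_Q$ be the density of $N(0,Q)$. Then
$$F_0(x)=E\int_{\R^p}\ell\big(t,(M^\top M+Q,w),Y\big)\,n_Q(t-M^\top a_0)\,dt .$$
Fix a real triple $(\bar M,\bar Q,\bar w)$ arising from a point of $\mathcal O$. For complex triples within a small distance $\delta$ of it, the integrand is holomorphic and
$$|n_Q(t-M^\top a_0)|\le C\exp\big(-c\|t-\bar M^\top a_0\|^2+C\delta^2\|a_0\|^2\big).$$
The function $\ell$ is polynomially bounded, $a_0$ is sub-Gaussian and $Y$ has all moments. For small $\delta$ the integrand therefore has an integrable majorant, and the integral is holomorphic in $(M,Q,w)$. Since $\chi$ is a polynomial map, $F_0$ is analytic on $\mathcal O$.
\end{proof}

\subsection{Dependence of the constants and scope of the results}

The exponent $C_*$ is determined by $p,q,r$, by the number of operations needed to build $\varphi_1,\dots,\varphi_\nu$ from $F_0$, and by the order to which $\Delta$ vanishes. It also absorbs the multiplicative constants of the model. It can be very large, and the parameter values (\ref{param}) are not meant as practical advice.

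Some dependence of the exponent on the model is to be expected. For every $k$ there are single-index models on which efficient statistical query algorithms need of order $d^{k/2}$ samples \cite{DPLB}.

Theorems \ref{thm_opt} and \ref{thm_main} keep $p,q,r$ fixed, concern the best iterate, and use the rule (\ref{rule}). We do not claim them for a constant learning rate. Theorem \ref{thm_lower} allows step sizes up to $25$ times the stability limit at the minimizer. It does not cover arbitrarily long steps or batches smaller than $Cd$.

\end{document}
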